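# The Nucleon of Matching Games: Hard Variants and Unstable Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

The nucleolus and the nucleon both protect the least satisfied coalitions. They measure satisfaction by $(x(S)-v(S))/g(v(S))$, with $g(z)=1$ and $g(z)=z$ respectively, and both can be computed in polynomial time for matching games. We determine how far this tractability extends. Under mild smoothness and computability assumptions, every nonaffine $g$ makes the allocation NP-hard to compute, for weights given in binary and exponentially small error. This holds even on graphs whose components have at most six vertices. Affine functions with rational coefficients remain tractable. In particular, unless $\mathrm P=\mathrm{NP}$, the nucleolus and the nucleon are the only tractable members of the family $g(z)=z^p$ with $p$ rational. We also show that the nucleon itself does not tolerate rounding. For every $c$ there are arbitrarily large $n$-player matching games in which changing the weights by at most $n^{-c}$ in total redistributes a constant fraction of the total value, where the constant depends only on $c$.

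## 1. Introduction

When participants in a market work in pairs, the best overall plan is a maximum-weight matching. Any group can threaten to leave and match its members among themselves, and it may be impossible to pay every group what it could earn in this way. A rule for dividing the proceeds must then decide whose complaint is most urgent.

Suppose that a group worth $400$ is short by $20$ and a group worth $4$ is short by $2$. The nucleolus [15] compares amounts and attends to the first group. The nucleon [6] compares percentages and attends to the second. A compromise that divides each shortfall by the square root of the group's value ranks them equally. More generally, one can divide by $g(v(S))$ for a *priority function* $g$ and optimize lexicographically. We call the result the *$g$-nucleolus*. Every power $g(z)=z^p$ gives a rule that does not depend on the unit of money.

For matching games the cases $p=0$ and $p=1$ are solvable in polynomial time [6, 12]. Aziz and Csáji [1] recently gave a combinatorial algorithm for $p=1$, using exact rational arithmetic. They also showed that the problem becomes NP-hard once a player may have three partners or own three vertices. This limits extensions of the *game*. Can the *objective* be changed, and can exact weights be replaced by *rounded* ones?

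**Our contributions.** We give limits in both directions.

1. *Nonaffine priorities.* For every regular $g$ (Definition 2) that is not affine on $(0,\infty)$, computing a member of the $g$-nucleolus of a matching game is NP-hard (Theorem 1). The graphs have maximum degree three and components of at most six vertices.
2. *Affine priorities.* For $g(z)=A+Bz$ with rational coefficients, the problem is solvable in polynomial time (Theorem 2). This follows from known techniques and completes the classification. Among rational powers, $p=0$ and $p=1$ are tractable and all others are NP-hard, including those between $0$ and $1$.
3. *Instability of the nucleon.* For matching games with weights in $[2,4n]$, the Lipschitz constant of the nucleon is $2^{\Omega(n)}$. Moreover, no fixed inverse-polynomial precision in the weights determines the nucleon to within every constant fraction of the total value (Theorem 3).

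The hardness results use binary weights and exponentially small error, and all our instances have empty cores. We do not prove strong NP-hardness or hardness for constant error.

The reductions in [1] concern the first lexicographic stage. This approach cannot cover our instances for $p>1$, where the first stage is a small linear program. Our main construction uses the early stages to fix all payoffs except two. The division between the last two players then reveals whether a partition instance is solvable.

Sections 2 and 3 give background and definitions. Section 4 proves hardness, Section 5 treats affine priorities, and Section 6 constructs the unstable games.

## 2. Related work

**Matching games.** Faigle, Kern, Fekete and Hochstättler [6] define the nucleon and compute it for matching games. Aziz and Csáji [1] make this computation combinatorial. The nucleolus is computed by Solymosi and Raghavan [16] for bipartite graphs, by Kern and Paulusma [10] for unit weights, and by Könemann, Pashkovich and Toth [12] in general. Benedek et al. [2] survey the area.

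**Priority functions.** Nucleoli with weighted excesses are a standard generalization; see Derks and Haller [3]. Faigle, Kern and Paulusma [7] prove hardness for broad classes of priorities in spanning tree games, and Kern and Paulusma [11] do so in flow games. In those games the nucleolus and the nucleon are already hard. In matching games the priority function decides the complexity, and we know of no earlier hardness result of this kind. Reductions from Partition to least-core problems appear in Elkind et al. [5] for weighted voting games. From [1] we take the idea of reading an answer from the payoffs in a small additional component.

**Sensitivity.** Kumabe and Yoshida [13] study Lipschitz allocations in matching games. They prove lower bounds of $\Omega(n)$ for any rule that selects from the core and $\Omega(\log n)$ for the Shapley value. The first bound applies to the nucleon, and Theorem 3 raises it to an exponential one. Ebert and Ellerbrock [4] show that the nucleolus of general games can be exponentially sensitive. We use their subspace-avoidance viewpoint in Section 5.

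## 3. Preliminaries

### 3.1 Matching games and allocations

A graph $G=(N,E)$ on $n$ vertices with nonnegative rational weights $w$ defines a **matching game**: $v(S)$ is the largest weight of a matching in $G[S]$. Put $W=v(N)$. An **imputation** is a vector $x\ge0$ with $x(N)=W$, where $x(S)=\sum_{i\in S}x_i$. We identify an edge $e$ with its two ends and write $V(M)$ for the vertices covered by a matching $M$. The **shortfall** of $S$ at $x$ is $v(S)-x(S)$.

### 3.2 Priority functions

A **priority function** is a map $g:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. A coalition $\emptyset\ne S\subsetneq N$ is **compared** if $g(v(S))>0$. Its **satisfaction** is then
$$\sigma(S,x)=\frac{x(S)-v(S)}{g(v(S))}.$$

**Definition 1.** The **$g$-nucleolus** is the set of imputations that lexicographically maximize the nondecreasingly sorted list of satisfactions of the compared coalitions.

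This set is nonempty by compactness. For $g(z)=z^p$ with $p\ne0$ we put $g(0)=0$, although our hardness proofs allow any value of $g(0)$. We use lexicographic optimality only through the following observation.

**Lemma 1.** *Let $x$ belong to the $g$-nucleolus and let $y$ be an imputation. Let $\mathcal U$ be a family of compared coalitions that includes every compared $S$ with $x(S)\ne y(S)$. If $\sigma(S,y)\ge t$ for all $S\in\mathcal U$, then $\sigma(S,x)\ge t$ for all $S\in\mathcal U$.*

*Proof.* Suppose $t'=\min_{S\in\mathcal U}\sigma(S,x)<t$. The lists of $x$ and $y$ have the same entries below $t'$, and the list of $x$ has more entries equal to $t'$. Hence the list of $y$ is lexicographically larger, a contradiction. ∎

**Definition 2.** A priority function $g$ is **regular** if

- it is twice continuously differentiable on $(0,\infty)$, and $g''$ either vanishes identically or has finitely many zeros; and
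- for rational $z>0$, the value $g(z)$ can be approximated to relative error $2^{-k}$ in time polynomial in $k$ and the length of $z$.

Examples are $z^p$ for rational $p$, $\log(1+z)$, and $1+z^2$. A regular $g$ is monotone near zero, and its approximations have polynomial length. Hence, for fixed $C$, the function $|\log g|$ on $[z,C]$ is bounded by a polynomial in the length of $z$. Difference quotients approximate $g'(s)$ in polynomial time at any fixed rational $s>0$.

The function $g$ is fixed and is not part of the input. Since payoffs may be irrational, **computing** a member of the $g$-nucleolus means the following. Given $(G,w)$ in binary and $k$ in unary, return a vector within $\ell_\infty$-distance $2^{-k}$ of some member. An exact rational member is always an acceptable answer.

## 4. Hardness for nonaffine priorities

A nonaffine priority can single out coalitions whose value is close to a prescribed number. We use this to encode a partition problem.

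**Theorem 1.** *Let $g$ be regular and not affine on $(0,\infty)$. Computing a member of the $g$-nucleolus of a matching game is NP-hard, even if the graph has maximum degree three and each component has at most six vertices.*

Section 4.1 reduces the possible functions to three shapes. Section 4.2 handles the first shape, and Section 4.3 handles the other two.

### 4.1 Three shapes

**Lemma 2.** *Let $g$ be regular and not affine on $(0,\infty)$. There is a rational $s>0$, with tangent $\ell(z)=A+Bz$ to $g$ at $s$, for which one of the following holds.*

- *(a) $g''(s)>0$, $A>0$, and $g\ge\ell$ on $(0,r]$ for some $r>s$.*
- *(b) On $(0,2s]$ we have $g'>0$, $g''>0$ and $(g(z)/z)'\ge0$. In particular $A\le0$.*
- *(c) On $(0,2s]$ we have $g'>0$, $g''<0$ and $(g(z)/z)'<0$. In particular $A>0$.*

The power $z^p$ has shape (a) for $p<0$, shape (b) for $p>1$, and shape (c) for $0<p<1$.

*Proof.* The tangent at $z$ has intercept $A(z)=g(z)-zg'(z)$, and $(g(z)/z)'=-A(z)/z^2$. By regularity, $g''$ has a constant nonzero sign on some interval $(0,r_0)$.

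Suppose the sign is positive. If $A(z)>0$ somewhere in this interval, then (a) holds at a nearby rational point. Otherwise $g'(z)\ge g(z)/z>0$ throughout, and (b) holds for small $s$.

Suppose the sign is negative. Concavity and positivity give $A(z)\ge0$ on $(0,r_0)$. As $A'(z)=-zg''(z)>0$, in fact $A(z)>0$. If $g'$ is positive somewhere in $(0,r_0)$, then (c) holds for small $s$.

In the remaining case $g'<0$ on $(0,r_0)$. Let $(0,R)$, with $R\le\infty$, be the largest interval of this form on which $g'<0$. The sign of $g''$ is constant on some $(R',R)$ with $R'>0$. It must be positive. Otherwise $g'\le g'(R')<0$ there, which contradicts $g'(R)=0$ if $R$ is finite and $g>0$ if $R$ is infinite.

As $z\to R$ we have $zg'(z)\to0$. For $R=\infty$ this follows from $0\le-zg'(z)\le2(g(z/2)-g(z))$ for large $z$. Thus $A(z)\to\lim_{z\to R}g(z)<g(R')$, and some rational $s\in(R',R)$ has $0<A(s)<g(R')$. Its tangent is decreasing, so it lies below $g(R')\le g$ on $(0,R']$. It lies below $g$ on $(R',R)$ by convexity. Hence (a) holds. ∎

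### 4.2 Hardness at the first stage

**Proposition 1.** *If $g$ is regular and has shape (a), computing a member of the $g$-nucleolus is NP-hard, even for a graph consisting of one triangle and isolated edges.*

*Proof.* Fix rationals $C>0$ and $0<\omega\le\min\{s/2,r-s\}$ such that
$$g(z)-\ell(z)\ge C(z-s)^2\quad\text{and}\quad \ell(z)\le2g(s)\qquad(|z-s|\le\omega).$$
Partition asks whether positive integers $a_1,\dots,a_m$ with sum $2T$ have a subset with sum $T$. It is NP-complete [8].

*The graph.* Put $a_0=T$, $\delta=\omega/(3T)$ and $L=s-2T\delta$. Take a triangle with all edge weights $L$, and isolated edges $e_0,\dots,e_m$ with weights $\delta a_i$. Then $W=L+3T\delta$. Let $S_0$ consist of all players except one triangle vertex and the ends of $e_0$, so that $v(S_0)=s$. Let $x$ be any member of the $g$-nucleolus. We show that $x(S_0)$ decides the instance.

*A reference allocation.* Put $\varepsilon=L/(3g(s))$. Let $y$ give $(1-\varepsilon B)\delta a_i/2$ to each end of $e_i$ and $(L-\varepsilon\ell(L))/2$ to each triangle vertex. These amounts are positive, because $A>0$ implies $\varepsilon B<1/3$, and $\ell(L)\le2g(s)$. Their total is $\frac32(s-\varepsilon g(s))=W$.

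For $v(S)>0$, write $\phi(S,y)=y(S)-v(S)+\varepsilon g(v(S))$. Summing over a maximum-weight matching of $S$ gives
$$
\phi(S,y)\ge
\begin{cases}
\varepsilon\,(g-\ell)(v(S))\ \ge\ \varepsilon C(v(S)-s)^2&\text{if $S$ contains a triangle edge},\\
\varepsilon\,(g-\ell)(v(S))+\varepsilon A\ \ge\ \varepsilon A&\text{otherwise}.
\end{cases}\tag{1}
$$
Coalitions of value zero never have negative satisfaction. Thus all satisfactions at $y$ are at least $-\varepsilon$. By Lemma 1, the same holds at $x$.

*A partition exists.* Split $\{0,\dots,m\}$ into three parts of sum $T$, one of which is $\{0\}$. For each part, delete from $N$ its edges and one triangle vertex, using a different vertex each time. This gives three coalitions of value $s$, including $S_0$. Each receives at least $s-\varepsilon g(s)=s-L/3$ at $x$. Together they contain every player twice, so their payoffs sum to $2W=3s-L$. Hence $x(S_0)=s-L/3$.

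*No partition exists.* Put $\tau=\min\{\varepsilon A/4,\ \varepsilon C\delta^2/4,\ \delta/5\}$. Obtain $y'$ from $y$ by adding $\tau$ at each triangle vertex and subtracting $3\tau/2$ at each end of $e_0$. Those ends had at least $\delta/3$ each, so $y'$ is an imputation.

A coalition of value $s$ that contains a triangle edge cannot contain both ends of $e_0$, since its missing edges would give a partition. It therefore gains at least $\tau/2$. Every other coalition of positive value has $\phi(S,y)\ge4\tau$ by (1), and it loses at most $3\tau$. Hence $\phi(S,y')\ge\tau/2$ whenever $v(S)>0$.

Let $\bar g$ be the maximum of $g$ on $[\delta,W]$, and put $\kappa=\min\{\varepsilon,\tau/(2\bar g)\}$. All satisfactions at $y'$ are at least $-\varepsilon+\kappa$. Lemma 1 gives
$$x(S_0)\ge s-L/3+\kappa g(s).$$
Since $\log(1/\kappa)$ is polynomially bounded, polynomially many bits of $x$ distinguish the two cases. ∎

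### 4.3 Hardness at a later stage

A **dumbbell** consists of two disjoint triangles joined by one edge, its **bridge**. In the next construction, the early stages fix the payoffs on a collection of dumbbells. We choose the weights so that the ends of each bridge, apart from one, receive almost exactly the same multiple of its weight. To this accuracy, the effect of adding a set of such bridges to a coalition depends only on their total weight.

**Proposition 2.** *If $g$ is regular and has shape (b) or (c), computing a member of the $g$-nucleolus is NP-hard, even for a disjoint union of dumbbells and one path on four vertices.*

*Proof.* We reduce from the following problem. Given integers $a_1,\dots,a_m$ with $m$ even and sum zero, decide whether some $J$ has $|J|=m/2$ and $a(J)=0$. Partition reduces to it: double the number of items by adding zeros, and then replace each $a_i$ by $ma_i-\sum_ja_j$.

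We use a small rational parameter $\rho$. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on the instance but not on $\rho$. They are formed from $m$, the $a_i$, fixed constants, and the values of $g$ and upper bounds for $g'$ on $[u/8,2s]$, with $u$ as below. Their logarithms are therefore polynomially bounded. Consequently, all estimates that require small $\rho$ hold for $\rho=2^{-q}$, where $q$ is a sufficiently large polynomial in the input length.

*The graph.* Take dumbbells $0,\dots,m$ with bridges $e_0,\dots,e_m$, and a path $b'$–$b$–$c$–$c'$. Put
$$u=\frac{s}{5m/2+9/4},\qquad a_0=0,\qquad J_0=\{1,\dots,m/2\}.$$
The six triangle edges of dumbbell $i$ have weight $u+\rho a_i$. The edge $bc$ has weight $z_*=u/2-\rho a(J_0)$.

Call the $2m+2$ triangles and the edge $bc$ **units**, and index the last one by $*$. Let $z_j$ be the edge weight in unit $j$. Over the triangles, the $z_j$ sum to $V=(2m+2)u$. Call the bridges and the edges $bb'$ and $cc'$ **links**. Their weights are chosen below.

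*Prescribe the shortfalls.* We assign a number $d_j>0$ to each unit, and write $D$ for the sum of the $d_j$ over the triangles. These numbers are proportional to a parameter $\varepsilon>0$, which is determined by
$$\tfrac32D+d_*=\rho^2.\tag{2}$$

For shape (b), put $d_j=\varepsilon g(z_j)$ for every unit.

For shape (c), put $V_0=V$, $V_1=V+z_*$ and $d_*=\varepsilon(g(V_1)-g(V_0))$. For a triangle $j$, put
$$d_j=\max_{k\in\{0,1\}}\bigl(\varepsilon g(V_k)-\lambda g(V_k-z_j)\bigr),\tag{3}$$
where $\lambda\in(0,\varepsilon)$ is chosen so that $D=\varepsilon g(V)$. To see that $\lambda$ exists, note that the sum of (3) is continuous and strictly decreasing in $\lambda$, and exceeds $\varepsilon g(V)$ at $\lambda=0$. At $\lambda=\varepsilon$, concavity and the strict decrease of $g(z)/z$ give
$$d_j=\varepsilon\bigl(g(V)-g(V-z_j)\bigr)<\varepsilon z_jg(V)/V,$$
so the sum is below $\varepsilon g(V)$. Bisection approximates $\lambda$ in polynomial time.

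In both cases $\varepsilon$, $D$ and $\mu=D/V$ are $\Theta(\rho^2)$. The two triangles of a dumbbell have the same $d_j$. Any two triangle weights differ by $O(\rho)$, so the corresponding $d_j$ differ by $O(\varepsilon\rho)$. Therefore
$$d_j=(1+O(\rho))\,\mu z_j\qquad\text{for every triangle }j.\tag{4}$$

For shape (c) we also need
$$d(T)\le\lambda g(z(T))\qquad\text{for every nonempty set $T$ of units that misses a triangle}.\tag{5}$$
If $T$ misses exactly one triangle, this follows from (3). Write $h(z)=g(z)/z$. Applying that case to a set consisting of all triangles but one, and using (4), gives $\lambda h(V-u)\ge(1-O(\rho))\mu$.

Now let $T$ miss at least two triangles, so that $z(T)\le V-5u/4$. The function $h$ is decreasing, and $h'$ is bounded away from zero on $[s/2,s]$, which contains $[V-5u/4,V-u]$. Hence $\lambda h(z(T))\ge(1+\Omega(1))\mu$. On the other hand, (4) and $d_*\le\varepsilon g'(V)z_*\le\mu z_*$ give $d(T)\le(1+O(\rho))\mu z(T)$. This proves (5).

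*The reference allocation and the links.* Let $y$ equal $(z_j-d_j)/2$ at each vertex of triangle $j$, and put
$$y_b=u/4-d_*/2,\qquad y_c=u/4-\rho a(J_0)-d_*/2,\qquad y_{b'}=y_{c'}=0.$$
Every edge of unit $j$ then has shortfall $d_j$.

Let $\theta=-1/2$ for shape (b) and $\theta=3/2$ for shape (c). Put $t=\theta\mu/B$, so that $|t|=\Theta(\rho^2)$ and $tA\ge0$. Define the **reduced cost** of an edge by
$$\pi(e)=y(e)-(1+\theta\mu)w(e).$$
By (4), every triangle edge has reduced cost $-\Theta(\rho^2)$. One edge from each triangle has total reduced cost exactly $-(1+\theta)D$.

Choose rational link weights of polynomial length such that
$$
\pi(e_i)\in[0,\rho^6]\quad(1\le i\le m),\qquad
\pi(bb'),\ \pi(cc')\in(1+\theta)D+tA+[0,\rho^6].\tag{6}
$$
This takes polynomial time, since every real number involved can be approximated in polynomial time. Finally, choose $w(e_0)$ so that the bridge weights sum to $V/2-\rho^2$. By (2), the reduced costs of all bridges sum to
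$$\tfrac12(V-D)-(1+\theta\mu)(V/2-\rho^2)=(1-\theta/2)D+d_*+O(\rho^4).$$
Thus $\pi(e_0)$ is positive and $\Theta(\rho^2)$. Every edge satisfies $w(e)=y(e)+O(\rho^2)$, so all weights are positive.

For $e\in\{bb',cc'\}$ we have $y(e)-w(e)\ge(1+\theta)D+\theta\mu w(e)>0$, since $w(e)<V$. Hence $w(bb')+w(cc')<z_*$. A maximum-weight matching therefore consists of $bc$ and the perfect matching of each dumbbell. By (2),
$$W=\tfrac32V-\rho^2+z_*=y(N),$$
so $y$ is an imputation. Also $W<2s$.

Let $x$ be any member of the $g$-nucleolus. The next two steps show that
$$x_i=y_i\qquad\text{for all }i\notin\{b,c\}.\tag{7}$$

*The early stages for shape (b).* At $y$, every edge $e$ has shortfall at most $\varepsilon g(w(e))$. Equality holds for the edges of units, and $bb'$ and $cc'$ have negative shortfall. A bridge has shortfall at most $\mu w(e)/2=(\frac12+O(\rho))\varepsilon g(w(e))$.

Since $g(z)/z$ is nondecreasing, $\sum_{e\in M}g(w(e))\le g(w(M))$ for every nonempty matching $M$. Thus all satisfactions at $y$ are at least $-\varepsilon$. Lemma 1 gives $x(e)\ge y(e)$ for every edge of a unit. Add these inequalities, with coefficient $1/2$ for triangle edges and $1$ for $bc$. The result is $x(N\setminus\{b',c'\})\ge W$. So all the inequalities are equalities, and $x_{b'}=x_{c'}=0$. The three edge sums determine the payoffs in a triangle, and (7) follows.

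*The early stages for shape (c).* Call a coalition **full** if it consists of one edge from each triangle, with or without the pair $bc$. A full coalition has value $V_0$ or $V_1$, and its satisfaction at $y$ is $-\varepsilon$.

Consider any compared $S$ and a maximum-weight matching $M$ of $G[S]$. Let $T$ be the set of units with an edge in $M$. By (4), (6) and $\theta=3/2$, every link has $y(e)-w(e)\ge d_j$ for every triangle $j$. Every vertex other than $b'$ and $c'$ also has payoff at least $d_j$. There are three cases.

- If $T$ misses a triangle, the shortfall of $S$ is at most $d(T)$. Then $\sigma(S,y)\ge-\lambda$, by (5) and the monotonicity of $g$. This is immediate if $T=\emptyset$.
- Suppose $T$ contains all triangles, and $M$ uses a link or leaves a vertex of $S\setminus\{b',c'\}$ unmatched. The shortfall is at most $d(T\setminus\{j\})$ for a triangle $j$, so again $\sigma(S,y)\ge-\lambda$.
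- Otherwise $S\setminus\{b',c'\}$ is full and $\sigma(S,y)=-\varepsilon$.

Since $\lambda<\varepsilon$, Lemma 1 gives $x(S)\ge y(S)$ for every full $S$. Choose a full coalition at random, with a uniform edge in each triangle and with $bc$ included with probability $2/3$. Each player other than $b'$ and $c'$ is included with probability $2/3$. Taking expectations shows that $x_{b'}=x_{c'}=0$ and that $x(S)=y(S)$ for every full $S$.

Thus $x$ and $y$ can differ only on coalitions in the first two cases. By Lemma 1, these coalitions have satisfaction at least $-\lambda$ at $x$. Let $e$ be an edge of triangle $j$. By (3), some full $S\supseteq e$ has $\sigma(S\setminus e,y)=-\lambda$. Hence $x(S\setminus e)\ge y(S\setminus e)$, which means $x(e)\le y(e)$. The differences $x(e)-y(e)$ sum to zero over any choice of one edge per triangle, so they all vanish. This proves (7).

*The last division.* By (7), we have $x_b=y_b+\xi$ and $x_c=y_c-\xi$ for some $\xi$. Let $\mathcal U$ be the family of compared coalitions that contain exactly one of $b$ and $c$. Put
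$$\phi(S)=y(S)-v(S)-t\,g(v(S)),\qquad \psi(z)=t\,(\ell(z)-g(z)).$$
The sign of $t$ is opposite to that of $g''$, so $\psi$ is nonnegative and convex on $(0,2s]$. By Taylor's theorem, $\psi(z)=\Theta(\rho^2(z-s)^2)$ near $s$. Convexity extends the lower bound to all of $(0,2s]$.

Let $S\in\mathcal U$ contain $b$, and let $M$ be a maximum-weight matching of $G[S]$. If $bb'\notin M$, then $b$ is unmatched and $\phi(S)=\Omega(1)$. Otherwise
$$\phi(S)=y(S\setminus V(M))+\bigl(\pi(M)-tA\bigr)+\psi(v(S)).\tag{8}$$
By (6), the middle term is nonnegative. It is $\Omega(\rho^2)$ if $M$ misses a triangle or uses $e_0$. In the remaining case it is $O(\rho^6)$, and if $J\subseteq\{1,\dots,m\}$ indexes the bridges in $M$, then
$$v(S)-s=(|J|-m/2)\,u+\rho\,a(J)+O(\rho^2).\tag{9}$$
The same statements hold for coalitions containing $c$, with $a(J)-a(J_0)$ in place of $a(J)$. In particular, $\phi\ge0$ on $\mathcal U$.

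Let $S_c$ consist of $c$, $c'$, the bridges indexed by $J_0$, and the two vertices of each triangle that are not on a bridge. The components of $G[S_c]$ are single edges and whole dumbbells, so its maximum-weight matching is perfect. By (8) and the version of (9) for $c$, we have $\phi(S_c)=O(\rho^6)$.

Suppose the instance has a solution $J$. The analogous coalition $S_b$, built from $b$, $b'$ and $J$, has $\phi(S_b)=O(\rho^6)$. Lemma 1 gives $\sigma(S,x)\ge t$ on $\mathcal U$. Hence $-\phi(S_b)\le\xi\le\phi(S_c)$, and $|\xi|=O(\rho^6)$.

Suppose there is no solution. Then (9) has absolute value at least $\rho/2$ for every $J$. So there is $\gamma=\Theta(\rho^4)$ with $\phi(S)\ge\gamma$ for all $S\in\mathcal U$ containing $b$. Transferring $\gamma/2$ from $b$ to $c$ in $y$ gives every member of $\mathcal U$ satisfaction at least $t+\Omega(\rho^4)$. By Lemma 1, the same bound holds at $x$. Applied to $S_c$, it gives $\phi(S_c)-\xi=\Omega(\rho^4)$, and therefore $\xi\le-\Omega(\rho^4)$.

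Comparing a sufficiently accurate value of $|x_b-y_b|$ with $\rho^5$ decides the instance. ∎

*Proof of Theorem 1.* Combine Lemma 2 with Propositions 1 and 2. ∎

**Remark 1.** Let $g(z)=z^p$ with $p>1$, and suppose the core is empty. The first-stage level $t$ is negative. Since $g$ is superadditive, the edge constraints $x(e)\ge w(e)+t\,g(w(e))$ and $x\ge0$ imply all coalition constraints at that level. Thus the first stage is a compact linear program, although the full problem is NP-hard.

## 5. Affine priorities

For an affine priority, a constraint at a given level is an ordinary excess constraint for rescaled weights. This places the problem within the successive-stage scheme [14] in its subspace-avoidance form [4]. We include the short argument to complete the classification.

**Theorem 2.** *Let $g(z)=A+Bz$ on $[0,\infty)$, where $A,B\ge0$ are rational and not both zero. An exact member of the $g$-nucleolus of a matching game can be computed in polynomial time.*

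*Proof.* For $A=0$ this is the nucleon [1, 6]. Assume $A>0$, so that every nonempty proper coalition is compared.

*The stages.* Start from the set of imputations. Given the current polytope $P$, let $\mathcal L$ be the space of vectors whose inner product with $x$ is constant for $x\in P$. If $\mathcal L=\mathbb R^N$, stop. Otherwise maximize $t$ subject to $x\in P$ and
$$x(S)-(1+tB)v(S)\ge tA\qquad(\chi^S\notin\mathcal L),$$
where $\chi^S$ is the incidence vector of $S$. Replace $P$ by the set of optimal allocations. Every satisfaction $\sigma$ obeys $1+\sigma B\ge0$, so we may require $1+tB\ge0$.

As in [1, Lemmas 1 and 3], the dimension falls at each stage, the last polytope is the lexicographic optimum, and Cramer's rule bounds all encoding lengths by a polynomial. By the equivalence of separation and optimization [9], it remains to minimize $x(S)-v'(S)$ subject to $\chi^S\notin\mathcal L$. Here $x\ge0$, and $v'$ is the matching game with weights $w'=(1+tB)w$.

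*Separation.* Let $M^*$ be a matching that maximizes $\sum_{e\in M^*}(w'(e)-x(e))$. Then $S^*=V(M^*)$ is an unconstrained minimizer. We claim that some constrained minimizer differs from $S^*$ in at most two players, so it can be found by enumeration.

We may assume $\chi^{S^*}\in\mathcal L$. Take a constrained minimizer $S$, with maximum-weight matching $M$. For a component $Q$ of $(N,M\cup M^*)$, replace $(S^*,M^*)$ by $(S,M)$ inside $Q$, and call the resulting coalition $S_Q$. Each replacement changes payoff minus matching weight by a nonnegative amount, and these amounts sum to the difference between the excesses of $S$ and $S^*$. Hence no $S_Q$ has larger excess than $S$.

The vectors $\chi^{S_Q}-\chi^{S^*}$ sum to $\chi^S-\chi^{S^*}\notin\mathcal L$, so some $\chi^{S_Q}$ lies outside $\mathcal L$. Finally, $S_Q$ and $S^*$ can differ only at vertices of $Q$ that are not covered by both matchings. There are at most two such vertices. ∎

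**Corollary 1.** *Fix a rational $p$ and let $g(z)=z^p$. Computing a member of the $g$-nucleolus of a matching game takes polynomial time if $p\in\{0,1\}$ and is NP-hard otherwise.*

## 6. Instability of the nucleon

We return to $g(z)=z$. As the level rises, additional edges with fixed payoffs enter the least satisfied coalitions. These edges pass any error in their payoffs to the following stages. We arrange for each stage to inherit a constant fraction of the sum of all earlier errors.

**Theorem 3.** *There are graphs on $n$ vertices with rational weightings $w,w'$ in $[2,4n]$, whose nucleons are single points $x,x'$, with the following properties.*

- *(a) For every $K\ge2$ there is an example with $n=5K+4$ in which $w$ and $w'$ differ on exactly one edge and*
$$\|x-x'\|_\infty\ge\tfrac1{25}(10/9)^{K-2}\,\|w-w'\|_1.$$
- *(b) For every integer $c\ge1$ there is $\varepsilon>0$ such that, for infinitely many $n$, there is an example with $\|w-w'\|_1\le n^{-c}$ and $\|x-x'\|_1\ge\varepsilon W$.*

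### 6.1 A layered game

Fix integers $r\ge1$ and $K\ge2$, and put $R=rK$ and $H=10R$. Choose positive rationals with
$$\delta_K\le\tfrac12,\qquad \delta_k\ge200R\,\delta_{k-1}\quad(2\le k\le K).\tag{10}$$
Take a complete graph on four vertices with edge weights $2H$, and call one of its vertices $h$. Attach $K$ layers of $r$ **tails** each. A tail in layer $k$ has its own triangle with edge weights $4$. It also has a path $\tau$–$a$–$b$–$h$, where $\tau$ is a vertex of the triangle and $a,b$ are new vertices. The path weights are
$$w(\tau a)=3-\delta_k,\qquad w(ab)=2,\qquad w(bh)=H+1.$$
Then $n=5R+4$ and $W=47R-r\sum_k\delta_k$.

Starting from $P_0=0$, define for $k=1,\dots,K$
$$
\begin{aligned}
V_k&=46R+r\sum_{j<k}(1-\delta_j),& X_k&=V_k+1-\delta_k,& Y_k&=V_k-H-1,\\
t_k&=\frac{2P_{k-1}+\delta_k}{X_k+Y_k},& s_k&=t_kX_k-P_{k-1},& P_k&=P_{k-1}+rs_k.
\end{aligned}
$$
With $\gamma_k=(X_k-Y_k)/(X_k+Y_k)$, this gives
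$$s_k=\delta_k/2+\gamma_k\,(\delta_k/2+P_{k-1}).\tag{11}$$
We have $81R\le X_k+Y_k\le84R$ and $10R\le X_k-Y_k\le12R$. Induction using (10) gives $0\le P_{k-1}\le\delta_k/100$, and hence
$$\frac19\le\gamma_k\le\frac16,\qquad \frac{\delta_k}2\le s_k\le\frac{3\delta_k}5,\qquad \frac{\delta_k}{84R}\le t_k\le\frac{\delta_k}{79R}.\tag{12}$$
In particular, $t_k$ increases with $k$, and
$$s_j\le t_k(1-\delta_j)\quad(j<k),\qquad s_j\ge t_k\quad(j\ge k).\tag{13}$$

Let $y$ equal $H$ on the complete graph and $2$ on the triangles. In each tail of layer $k$, put $y_a=1-\delta_k+s_k$ and $y_b=1+\delta_k-s_k$. Then $y(N)=48R$. Put $\alpha=W/(48R)$.

**Lemma 3.** *The nucleon of the layered game is $\{\alpha y\}$.*

*Proof.* Write a nucleon allocation as $\alpha\hat y$. Multiplication by $\alpha$ preserves the order of ratios, so we may apply Lemma 1 to the ratios $\hat y(S)/v(S)$ and $y(S)/v(S)$.

*The first stage.* The slack $y(e)-w(e)$ is $s_k$ on the edges $\tau a$ of layer $k$, is $\delta_k-s_k$ on its edges $bh$, and is zero elsewhere. So all ratios at $y$ are at least one, and Lemma 1 gives $\hat y(e)\ge w(e)$ for every edge. Add these inequalities with coefficient $1/3$ in the complete graph, $1/2$ in the triangles, and $1$ on the edges $ab$. Both sides sum to $48R$, so all the added inequalities are equalities. Hence $\hat y$ agrees with $y$ on the complete graph, on the triangles, and on the total of each pair $ab$.

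*Coalitions that split a pair.* Suppose $S$ contains exactly one of $a,b$ in a specified tail of layer $k$. Write $t=t_k$. We claim that
$$y(S)-(1+t)v(S)\ge0.\tag{14}$$
Let $M$ be a maximum-weight matching of $G[S]$. All slacks are nonnegative, all entries of $y$ are at least $1/2$, and $tW<1/2$. So (14) holds if $M$ leaves a vertex of $S$ unmatched.

Otherwise the left side of (14) is the sum of the costs $y(e)-(1+t)w(e)$ over $M$. In the specified tail, $M$ uses exactly one of $\tau a$ and $bh$. The triangles contribute at least $-4Rt$. The complete graph contributes at least $-4Ht$, and at least $-2Ht$ if an edge $bh$ is used. Charge the difference $2Ht$ to that edge. The path edges of a tail in layer $j$ then have costs
$$ab:\ -2t,\qquad \tau a:\ -2t+s_j-t(1-\delta_j),\qquad bh:\ \delta_j-s_j+(H-1)t.$$
Using $bh$, with or without $\tau a$, has nonnegative cost. By (13), a cheapest choice in an unspecified tail is $\tau a$ if $j<k$ and $ab$ if $j\ge k$. Depending on the edge used in the specified tail, the total cost is therefore at least
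$$P_{k-1}+s_k-tX_k=0\qquad\text{or}\qquad P_{k-1}+\delta_k-s_k-tY_k=0.$$
This proves (14).

Both bounds are attained. Make the cheapest choices above, use the edge avoiding $\tau$ in every triangle, and use as many edges of the complete graph as possible. The vertex sets of these two matchings satisfy (14) with equality. In the specified tail, one contains $a$ but not $b$, and the other contains $b$ but not $a$. Both contain the whole pair $ab$ in every other tail of layers $k,\dots,K$.

*Induction on the layers.* Suppose $\hat y$ agrees with $y$ on the layers below $k$. Then their coalition payoffs can differ only on coalitions that split a pair in layers $k,\dots,K$. By (14) and the monotonicity of the $t_j$, all compared coalitions of this kind have ratio at least $1+t_k$ at $y$. By Lemma 1, they do so at $\hat y$ as well. For each tail of layer $k$, the two tight coalitions give $\hat y_a\ge y_a$ and $\hat y_b\ge y_b$. The pair totals agree, so both are equalities. ∎

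### 6.2 Amplifying a perturbation

*Proof of Theorem 3.* Define $w$ by $\delta_k=\frac12(200R)^{k-K}$. Define $w'$ by halving $\delta_1$, and use primes for its parameters. Both weightings satisfy (10), and all weights lie in $[2,20R]\subseteq[2,4n]$. They differ on $r$ edges, by a total of
$$\eta=\|w-w'\|_1=r\delta_1/2.$$

By (12), $s_1-s_1'\ge\delta_1/5$, so $P_1-P_1'\ge2\eta/5$. For $k\ge2$, halving $\delta_1$ preserves $X_k-Y_k$ and increases $X_k+Y_k$. Thus $\gamma_k'\le\gamma_k$. By (11), (12) and induction,
$$s_k-s_k'\ge\tfrac19(P_{k-1}-P_{k-1}'),\qquad P_k-P_k'\ge(1+r/9)(P_{k-1}-P_{k-1}').$$
Also $\alpha'\ge\alpha\ge9/10$. By Lemma 3, each of the $r$ players $b$ in layer $K$ satisfies
$$x_b'-x_b\ge\alpha\,(s_K-s_K')\ge\frac{\eta}{25}\Bigl(1+\frac r9\Bigr)^{K-2}.\tag{15}$$

Taking $r=1$ proves (a).

For (b), fix $K=c+2$ and let $r$ grow. Then
$$\eta=\frac r4(200R)^{1-K}\le(200R)^{-c}\le n^{-c}.$$
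The right side of (15) is at least $\kappa=9^{2-K}(200K)^{1-K}/100$, which does not depend on $r$. Since $W\le47rK$, we obtain $\|x-x'\|_1\ge r\kappa\ge\kappa W/(47K)$. ∎

## 7. Conclusions

Among regular priority functions, polynomial-time computation for matching games extends to the affine functions with rational coefficients and, unless $\mathrm P=\mathrm{NP}$, to no nonaffine function. The nucleolus and the nucleon are thus the two isolated tractable cases among rational powers. The nucleon is also highly sensitive to its input: rounding the weights to a fixed inverse-polynomial precision cannot preserve it to every constant accuracy.

We leave two questions. Can the $g$-nucleolus for nonaffine $g$ be approximated within $\varepsilon W$ in polynomial time for each fixed $\varepsilon>0$? How many bits of the weights, as a function of $n$ and $\varepsilon$, determine the nucleon within $\varepsilon W$?
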